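\documentclass[reqno,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathtools,float,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\off}{off}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
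\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\xs}{\mathbf{x}_*}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}

\title{Sparse Phase Retrieval despite Model Misspecification and Adversarial Corruption: A Link-by-Link Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study misspecified phase retrieval when part of the data is adversarial. An $s$-sparse unit vector $\xs\in\R^n$ is observed through $y_i=f(\ip{\ba_i,\xs})$, where the $\ba_i$ are Gaussian and $f$ is an unknown link correlated with the square function. Tan showed that Sparse PCA reaches accuracy $\epsilon$ from about $s^2\log n/\epsilon^4$ clean samples. We let an adversary replace an $\eta$-fraction of the pairs $(\ba_i,y_i)$, and give a polynomial-time algorithm that reaches any accuracy $\epsilon\gtrsim\eta\sqrt{\log(1/\eta)}$ from $s^2+s/\epsilon^2+\eta^2s^2/\epsilon^4$ samples, up to one logarithmic factor. The algorithm does better on more informative links, without knowing them. We identify an explicit function of $f$ that bounds its limiting error, and prove for each link a statistical query lower bound that matches up to a factor $O(\sqrt{\log(1/\eta)})$ in the corruption level. In particular, if $y_i$ is an unknown strictly monotone function of $\abs{\ip{\ba_i,\xs}}$, the error tends to zero although a constant fraction of the data is corrupted.
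\end{abstract}

\section{Introduction}

\subsection{Sparse phase retrieval and robust phase retrieval}

In phase retrieval, one seeks a signal $\xs\in\R^n$ given sampling vectors $\ba_1,\dots,\ba_m$ and the numbers $y_i=\ip{\ba_i,\xs}^2$. For Gaussian sampling vectors, convex programming succeeds with $m$ nearly proportional to $n$ \cite{CSV}. If $\xs$ is $s$-sparse, then about $s^2\log n$ samples are enough for both convex and iterative methods \cite{LV,CLM}. See \cite{CM} for recent results on approximately sparse signals.

Another line of work asks how many samples may be wrong. Outliers among the measurements $y_i$ are treated in \cite{ZCL,DR}. Buna and Rebeschini \cite{BR} and Das and Batra \cite{DB} allow an adversary to alter the sampling vectors too. These papers use the quadratic form of the measurements, and they need at least $n$ samples.

\subsection{Single index models and recovery with an unknown link}

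A real detector may saturate, round or distort its input. This leads to the single index model
\begin{equation}\label{eq:model}
y=f(\ip{\ba,\xs}),\qquad \norm{\xs}_2=1,
\end{equation}
where the link $f$ is unknown, and may involve randomness independent of $\ba$. Let $g$ be a standard Gaussian variable. Plan and Vershynin \cite{PV16} showed that the \textit{Lasso} finds $\xs$ if $f(g)$ is correlated with $g$, a condition that excludes even links. Neykov, Wang and Liu \cite{NWL} introduced misspecified phase retrieval (MPR), in which one assumes instead, after rescaling $f$, that
\begin{equation}\tag{$A_f$}\label{eq:A}
\mu:=\Cov(f(g),g^2)>0,\qquad \norm{f(g)}_{\psi_1}\le1 .
\end{equation}

Our starting point is a theorem of Tan \cite[Theorem 2.2]{Tan}. It applies the semidefinite relaxation of \textit{Sparse PCA} \cite{dAs} to the matrix $\frac1m\sum_iy_i(\ba_i\ba_i^T-\bI)$. Under \eqref{eq:A} and Gaussian sampling, the result is within $\epsilon$ of $\pm\xs$ with probability $1-\delta$ once
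\begin{equation}\label{eq:tan}
m\gtrsim\frac{s^2\big(\log(n/\delta)+\log^4(s/\delta)\big)}{\mu^2\epsilon^4}+\frac s\delta .
\end{equation}
Tan also obtains this bound for non-Gaussian sampling, when the nonzero entries of $\xs$ have equal magnitude. For a fixed link and Gaussian sampling, methods with a refinement stage \cite{NWL,YYFZWN} need only $s^2+s/\epsilon^2$ samples, up to a logarithm. The second term is minimax optimal \cite{NWL}, and the first is necessary for statistical query algorithms \cite{WYW}. Links beyond \eqref{eq:A} are studied in \cite{DPLB,CWLYW}.

All these guarantees suppose that every sample obeys \eqref{eq:model}. Tan's matrix, for example, can be dominated by a single altered pair $(\ba_i,y_i)$. Outliers are also harder to recognize when $f$ is unknown, since there is no residual to inspect.

\subsection{Contributions}

This paper makes three contributions. First, we extend Tan's theorem to samples in which a constant fraction of the pairs $(\ba_i,y_i)$ is adversarial. We need no moment condition on $y$, and on clean data we retain the best known order $s^2+s/\epsilon^2$. To our knowledge, no guarantee for sparse MPR under such corruption was available. We also prove a robust form of Tan's non-Gaussian theorem.

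Second, we show how the attainable error depends on the link. It is governed by the function
\begin{equation}\label{eq:Gamma}
\Gamma(\theta):=\E\,\abs[\big]{\E[z\mid t,y]},\qquad y=f(t\cos\theta+z\sin\theta),
\end{equation}
where $t,z$ are independent standard Gaussians. Roughly, an estimate at angle $\theta$ from $\xs$ can be improved if $\Gamma(\theta)$ exceeds the corruption level. Thus a link with noise level $\sigma$ leaves an error of about $\sigma\eta$, and a noiseless strictly monotone function of $\abs{\ip{\ba,\xs}}$ leaves none.

Third, we prove a converse for each link. If $\Gamma(\theta)$ is a small multiple of $\eta$, efficient statistical query algorithms cannot get much closer than $\theta$, even when they know $f$.

Several ingredients come from earlier work. Choosing sample weights by means of the Sparse PCA relaxation is due to Balakrishnan, Du, Li and Singh \cite{BDLS}. Diakonikolas, Kane and Stewart \cite{DKS18} observed that cleaning the covariates alone protects their correlations with bounded labels. Refinement at shrinking scales goes back to localization for halfspaces \cite{ABL}. Gaussian smoothing and conditioning on strips are used for monotone links with label noise in \cite{ZWDD,WZDD}. Closest in spirit are \cite{DIKZ,DIKR}, which learn multi-index models under label noise from moments conditioned on the current subspace, and prove lower bounds when these moments vanish. They bound prediction error with at least $n$ samples, under a hypothesis quantified over all noisy labelings, whereas \eqref{eq:Gamma} is computed from the clean link. Our refinement step tilts the current estimate in a known direction and learns to detect that tilt, an idea related to denoising score matching \cite{Vincent}. The lower bounds follow the moment matching method of \cite{DKS17,DKoS}.

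\subsection{Notation}

Vectors and matrices are in boldface. For a matrix, $\norm\cdot$ and $\norm\cdot_F$ are the operator and Frobenius norms, and $\norm\cdot_1$, $\norm\cdot_\infty$ are entrywise norms. For a vector, $\norm{\cdot}_{(k)}$ is the largest Euclidean norm of $k$ of its entries. We put $\dist(\bu,\bv):=\min_\pm\norm{\bu\pm\bv}_2$ and $\norm{Y}_{\psi_\alpha}:=\inf\{r>0:\E e^{\abs{Y/r}^\alpha}\le2\}$. The standard Gaussian density is $\varphi$. The letters $C,c$ denote positive absolute constants whose values vary, and a subscript shows any other dependence. Throughout, $m,n\ge2$, $\delta\in(0,1/2]$ and
\[
L:=\log(mn/\delta).
\]
Expressions such as $\eta\log(e/\eta)$ are zero when $\eta=0$.

\section{Main results}

The signal $\xs$ is an $s$-sparse unit vector. The vector $\ba$ is standard Gaussian unless we say otherwise, and the data arise as follows.

\begin{assumption}[Corrupted sample]\label{ass:corrupt}
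Let $\eta\in[0,1/2]$, and let $(\ba_i^\circ,y_i^\circ)$, $i\le m$, be independent copies of $(\ba,y)$ in \eqref{eq:model}. An adversary who knows $\xs$, $f$ and this sample replaces at most $\eta m$ pairs by arbitrary ones. We observe the resulting pairs $(\ba_i,y_i)$.
\end{assumption}

Let $\cT$ be the set of monotone functions $T\colon\R\to\{\pm1\}$. We replace \eqref{eq:A} by the condition $\nu>0$, where
\[
\nu:=\sup_{T\in\cT}\E\big[T(f(g))(g^2-1)\big],\qquad \kappa:=\frac{\nu}{\sqrt{\log(8/\nu)}} .
\]
Note that $\kappa\le\nu\le1$. This condition is weaker than \eqref{eq:A}, which by Lemma \ref{lem:worst} implies $\kappa\ge c\mu/\log^{3/2}(16/\mu)$.

To state the algorithm, cut the $(t,y)$-plane into strips by partitioning the $t$-axis into intervals. Then cut each strip into cells, using its own partition of the $y$-axis into intervals. A \textit{detector} is a function $D\colon\R^2\to\{\pm1\}$ that is constant on each cell, and $\cD_J$ is the set of detectors with at most $J$ cells. We also set
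\[
\cK:=\{\bX\succeq0:\ \Tr\bX=1,\ \norm{\bX}_1\le4s\}.
\]
The map $\Pi_s$ keeps the $s$ entries of largest magnitude among coordinates $1,\dots,n$, sets all others to zero, and normalizes. If the kept entries vanish, it returns $\be_1$.

\begin{algorithm}[H]
\caption{{\sc Robust Sparse PCA with tilting for MPR}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Pairs $(\ba_i,y_i)$, sparsity $s$, corruption level $\eta$, number of cells $J$.
\ENSURE An estimate $\hat\bx$ of $\pm\xs$.
\STATE Append to each $\ba_i$ an independent standard Gaussian coordinate, with index $0$.
\STATE Choose weights $w_i\in[0,1/m]$ with $\sum_iw_i\ge1-\eta$ that minimize $\max_{\bX\in\cK}\sum_iw_i\,\ba_i^T\bX\ba_i$.
\STATE Put $\hat\bS_T:=\sum_iw_iT(y_i)(\ba_i\ba_i^T-\bI)$. Let $(\hat T,\hat\bX)$ maximize $\ip{\hat\bS_T,\bX}$ over $\cT\times\cK$. Apply $\Pi_s$ to a leading eigenvector of $\hat\bX$ and call the result $\bv$.
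\FOR{$\alpha=2^{-2},2^{-3},\dots,2^{-\lceil\log_2m\rceil}$}
\STATE Put $\bp:=\bv\cos\alpha+\be_0\sin\alpha$, \ $\bq:=\bv\sin\alpha-\be_0\cos\alpha$, \ $\bP:=\bI-\bv\bv^T-\be_0\be_0^T$.
\STATE Put $\hat\bb_{D,\bp}:=\sum_iw_iD(\ip{\ba_i,\bp},y_i)\ba_i$. Let $\hat D$ maximize $\ip{\hat\bb_{D,\bp},\bq}$ over $\cD_J$.
\STATE Put $\bv':=\Pi_s\big(\ip{\hat\bb_{\hat D,\bp},\bq}\,\bv+\sin\alpha\,\bP\hat\bb_{\hat D,\bp}\big)$. If $\dist(\bv',\bv)\le2\alpha$, replace $\bv$ by $\bv'$.
\ENDFOR
\STATE Return $\hat\bx:=\bv$.
\end{algorithmic}
\end{algorithm}

The running time is polynomial. Step 2 is a semidefinite program, because $\max_{\cK}\ip{\bM,\bX}$ equals the minimum of $\lambda_{\max}(\bM-\mathbf U)+4s\norm{\mathbf U}_\infty$ over symmetric $\mathbf U$. Step 3 consists of at most $2m$ semidefinite programs, one for each restriction of $T$ to the observed measurements. Accuracy $1/m$ in these objectives is enough for our proofs. Step 6 is a dynamic program: sort the points by $\ip{\ba_i,\bp}$, find the best step function of $y$ for each contiguous block and each number of cells, and then optimize the division into blocks.

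\begin{theorem}[Sparse recovery from corrupted Gaussian measurements]\label{thm:main}
There are absolute constants $C,c$ for which the following is true. Suppose that $\nu>0$, that $\eta\log(e/\eta)\le c\kappa$, and that $\epsilon\in(0,1]$ satisfies $\epsilon\ge C\eta\sqrt{\log(e/\eta)}/\kappa$. If
\begin{equation}\label{eq:m}
m\ge CL\left(\frac{s^2}{\kappa^2}+\frac{s}{\kappa^2\epsilon^2}+\frac{\eta^2s^2}{\kappa^4\epsilon^4}\right),
\end{equation}
then with probability at least $1-\delta$, Algorithm \ref{alg} with $J=5$ returns $\hat\bx$ with $\dist(\hat\bx,\xs)\le\epsilon$.
\end{theorem}

For a fixed link, \eqref{eq:m} replaces the $s^2/\epsilon^4$ of \eqref{eq:tan} by $s^2+s/\epsilon^2+\eta^2s^2/\epsilon^4$, and removes the term $s/\delta$. The passage from $\mu$ to $\kappa$ can cost a power of $\log(16/\mu)$.

Theorem \ref{thm:main} describes the least informative links. For a bound that depends on the link, take $t,z,y$ as in \eqref{eq:Gamma} and define the \textit{sensitivity}
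\[
\Gamma_J(\theta):=\sup_{D\in\cD_J}\E[z\,D(t,y)] .
\]
Finite unions of rectangles approximate every Borel set in measure, so $\Gamma_J(\theta)$ increases to $\Gamma(\theta)\le1$ as $J\to\infty$. We compare $\nu$ and $\Gamma_J$ with the two error levels
\begin{equation}\label{eq:levels}
\xi:=\eta\log(e/\eta)+s\sqrt{L/m},\qquad \zeta:=\sqrt{\eta\xi}+\sqrt{(s+J)L/m}.
\end{equation}

\begin{theorem}[Sparse recovery, link by link]\label{thm:link}
There is an absolute constant $C_0$ with the following property. Let $\epsilon\in[1/m,\pi/4]$, and suppose that
\[
\nu\ge C_0\xi\qquad\text{and}\qquad\Gamma_J(\theta)\ge C_0\zeta\quad\text{for all }\theta\in[\epsilon,\pi/4].
\]
Then with probability at least $1-\delta$, Algorithm \ref{alg} returns $\hat\bx$ with $\dist(\hat\bx,\xs)\le5\epsilon$.
\end{theorem}

The algorithm is not told $\epsilon$, $\nu$ or $\Gamma_J$. As an application, say that $f$ has \textit{resolution} $\sigma$ if for each $\tau\in[1,2]$ some $T_\tau\in\cT$ satisfies
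\[
\P\big\{T_\tau(f(u))=\sign(\abs u-\tau)\big\}\ge3/4\qquad\text{for all }u\in\R\text{ with }\abs[\big]{\abs u-\tau}>\sigma .
\]
Examples are $u^2+\sigma\omega$ and $\abs u+\sigma\omega$ with standard Gaussian noise $\omega$, and $\abs u$ rounded to the nearest multiple of $\sigma$. Applying a strictly monotone function to the measurement preserves the resolution.

\begin{corollary}[Sparse recovery for links of high resolution]\label{cor:res}
There are absolute constants $C,c$ for which the following is true. Suppose that $f$ has resolution $\sigma\in(0,c]$, that $\eta\le c$, and that $m\ge C(s^2+1/\sigma)L$. Then with probability at least $1-\delta$, Algorithm \ref{alg} with $J=\lceil1/\sigma\rceil$ satisfies
\[
\dist(\hat\bx,\xs)\le C\sigma\left(\eta\sqrt{\log(e/\eta)}+\Big(\frac{\eta^2s^2L}m\Big)^{1/4}+\sqrt{\frac{sL}m}\right)+C\sqrt{\frac{\sigma L}m}.
\]
\end{corollary}

Even for $\eta=0$, this bound shrinks with the noise level, unlike the rate $\sqrt{s\log n/m}$ of \cite{NWL,YYFZWN}. If $f(u)=h(\abs u)$ for an unknown strictly monotone $h$, we may take $\sigma$ to be a constant multiple of $L/m$. The error is then $O(L/m)$ as soon as $m\ge Cs^2L$, with a constant fraction of the sample corrupted.

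For a general link, define the \textit{error floor}
\[
\epsilon_f(\gamma):=\sup\{\theta\in(0,\pi/4]:\Gamma(\theta)\le\gamma\},\qquad\sup\emptyset:=0 .
\]
We show that it cannot be avoided in the statistical query (SQ) model \cite{Kearns,FGRVX}. An SQ algorithm adaptively submits functions $G\colon\R^n\times\R\to[-1,1]$, and an oracle returns the mean of each under the data distribution, up to a tolerance $\tau$. This is the precision given by about $\tau^{-2}$ samples. The algorithm \textit{reaches accuracy $\epsilon$} if $\dist(\hat\bx,\xs)\le\epsilon$ with probability at least $1/2$, for every $s$-sparse unit $\xs$, every distribution within total variation distance $\eta$ of \eqref{eq:model}, and every such oracle. It may know $f$.

\begin{theorem}[Error floor of a link]\label{thm:floor}
Let $f$ be any link with $\nu>0$, and let $\eta>0$.
\begin{enumerate}
\item[(a)] There are absolute constants $C,c$ such that if $\eta\log(e/\eta)\le c\kappa$ and $\epsilon>\epsilon_f\big(C\eta\sqrt{\log(e/\eta)}\big)$, then the following holds for some $J$ and $A$ depending only on $f,\eta,\epsilon$. Whenever $m\ge As^2L$, Algorithm \ref{alg} satisfies $\dist(\hat\bx,\xs)\le5\epsilon$ with probability at least $1-\delta$.
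\item[(b)] For each integer $k\ge1$ there are $c_k,s_k>0$ such that if $s\ge s_k$, $n\ge s^3$, $\eta\log(e/\eta)\le c_k\kappa$ and $0<\epsilon\le\frac14\epsilon_f(c_k\eta)$, then no SQ algorithm making $n^k$ queries of tolerance $s^{-k}$ reaches accuracy $\epsilon$.
\end{enumerate}
\end{theorem}

Above the floor, then, a sample size quadratic in $s$ suffices. Below it, no fixed power of $s$ suffices for SQ algorithms with polynomially many queries. The last term of \eqref{eq:m} is also necessary in this model, up to logarithms, in the range where it exceeds the middle term.

\begin{proposition}[Sample cost of corruption]\label{prop:cost}
For each integer $k\ge1$ there are $C_k,s_k$ with the following property. Let $s\ge s_k$, $n\ge s^3$, $\mu\in(0,1/4]$, $\epsilon\in(0,1/2]$ and $\eta\le\mu\epsilon\le\eta\sqrt s/7$. There is a $\{\pm1\}$-valued link with $\Cov(f(g),g^2)=\nu=\mu$ for which every SQ algorithm that reaches accuracy $\epsilon$ with $n^k$ queries has
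\[
\tau^{-2}\ge\frac{\eta^2s^2}{C_k\,\mu^4\epsilon^4}.
\]
\end{proposition}

Our last result concerns the non-Gaussian setting of \cite[Theorem 2.3]{Tan}. Call a vector \textit{admissible} if it has exactly $s\ge2$ nonzero entries, each equal to $\pm s^{-1/2}$. Let $\bP_I$ be the coordinate projection onto the support $I$ of $\xs$. We use the following estimator. Compute weights by Step 2, clip each $y_i$ to an interval $[-R,R]$ to get $\bar y_i$, and put $\hat\bS:=\sum_iw_i\bar y_i(\ba_i\ba_i^T-\bI)$. Maximize $\ip{\hat\bS,\bX}$ over $\cK$, and let $\bv$ be an admissible vector nearest to a leading unit eigenvector of the maximizer. Return an admissible $\hat\bx$ that maximizes $\ip{\off(\hat\bS)\bv,\hat\bx}$, where $\off$ deletes the diagonal.

\begin{theorem}[Sparse recovery from corrupted non-Gaussian measurements]\label{thm:nong}
Let $\ba$ have i.i.d.\ symmetric coordinates of variance one, with $\psi_2$ norm bounded by an absolute constant. Suppose that $\xs$ is admissible, $\norm y_{\psi_1}\le1$, and
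\[
\mu:=\Cov\big(y,\ip{\ba,\xs}^2\big)>0,\qquad\Cov\big(y,\norm{\bP_I\ba}_2^2-\ip{\ba,\xs}^2\big)\le0 .
\]
Let $R\ge C\log(e+1/\mu)$ and $\epsilon\in(0,1]$. If $\epsilon\ge CR\eta\log(e/\eta)/\mu$ and $m\ge CR^2s^2L/(\mu\epsilon)^2$, then $\dist(\hat\bx,\xs)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\subsection*{Organization of paper and outline of proof strategy}

The recovery guarantees are proved in Section \ref{sec:proofs} from two inputs. Section \ref{sec:exp} shows that, in expectation, every detector makes the vector in Step 7 an exact multiple of $\xs$, and that the objective in Step 6 measures this multiple. Section \ref{sec:conc} shows that the weighted sums in the algorithm are uniformly close to their clean expectations. An error of size $\zeta$ in these sums moves the estimate by only about $\alpha\zeta/\Gamma_J$, so each round halves the error bound while the sensitivity stays large. Appendix \ref{app:tools} lists standard tools, and Appendix \ref{app:sq} contains the lower bounds.

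\section{Proof of results for sparse recovery}\label{sec:proofs}

In the Gaussian case we regard $\xs$ as a vector in $\R^{n+1}$ whose coordinate $0$ is zero. We append the Gaussian variables of Step 1 to the clean sample as well, so that Assumption \ref{ass:corrupt} holds in $\R^{n+1}$. For every vector $\bb$ and every $\lambda\ne0$,
\begin{equation}\label{eq:trunc}
\dist(\Pi_s\bb,\xs)\le4\norm{\bb-\lambda\xs}_{(2s)}/\abs\lambda .
\end{equation}
To see this, rescale so that $\lambda=1$. Let $\bb'$ be the truncation of $\bb$ before normalization, and let $S$ be the union of the supports of $\bb'$ and $\xs$. Since $\bb'$ is a best $s$-sparse approximation of $\bb_S$, we have $\norm{\bb'-\xs}_2\le2\norm{\bb_S-\xs}_2$. Normalizing costs at most another factor $2$.

\begin{proof}[Proof of Theorem \ref{thm:link}]
For $C_0\ge1$ the hypotheses give $\xi,\zeta\le1$, so Proposition \ref{prop:conc} applies. We work on its event.

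\textit{Initial estimate.} By Lemma \ref{lem:exp}, $\bS_T=\mu_T\xs\xs^T$ with $\sup_T\mu_T=\nu$. Since $\xs\xs^T\in\cK$, optimality in Step 3 and \eqref{eq:conc2} give
\[
\nu\,\xs^T\hat\bX\xs\ge\ip{\bS_{\hat T},\hat\bX}\ge\sup_T\ip{\hat\bS_T,\xs\xs^T}-C\xi\ge\nu-2C\xi .
\]
Let $\bv_0$ be the chosen unit eigenvector. Its eigenvalue is at most $1$, and the other eigenvalues of $\hat\bX$ are at most $1/2$. Hence
\begin{equation}\label{eq:eig}
\dist(\bv_0,\xs)^2\le2\big(1-\ip{\bv_0,\xs}^2\big)\le4\big(1-\xs^T\hat\bX\xs\big).
\end{equation}
The right side is at most $8C\xi/\nu$. By \eqref{eq:trunc}, the loop starts with $\dist(\bv,\xs)\le1/4$ if $C_0$ is large.

\textit{One round.} Suppose a round begins with $\alpha\ge\epsilon$ and $\dist(\bv,\xs)\le\alpha$. We claim that $\dist(\bv',\xs)\le\alpha/2$. Replacing $(\xs,f)$ by $(-\xs,f(-\,\cdot))$ changes neither the data nor $\Gamma_J$, so assume $\norm{\bv-\xs}_2\le\alpha$. Then $\ip{\bv,\xs}\ge1/2$. The angle $\theta$ between $\bp$ and $\xs$ satisfies $\cos\theta=\ip{\bv,\xs}\cos\alpha$, and so
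\[
\sin^2\theta=\sin^2\alpha+\big(1-\ip{\bv,\xs}^2\big)\cos^2\alpha\le2\alpha^2 .
\]
Thus $\theta\in[\alpha,\pi/4]$ and $\sin\theta\le2\sin\alpha$. Lemma \ref{lem:exp} provides numbers $\lambda_D$ such that
\[
\ip{\bb_{D,\bp},\bq}=\lambda_D\ip{\bv,\xs},\qquad\ip{\bb_{D,\bp},\bq}\bv+\sin\alpha\,\bP\bb_{D,\bp}=\lambda_D\xs,\qquad\sup_{D\in\cD_J}\lambda_D\ge\tfrac12\Gamma_J(\theta).
\]
Let $\zeta'=C\zeta$ be the right side of \eqref{eq:conc1}. The vectors $\bp,\bq$ are $(s+1)$-sparse, so optimality in Step 6 yields
\[
\lambda_{\hat D}\ge\sup_D\lambda_D-\frac{2\zeta'}{\ip{\bv,\xs}}\ge\tfrac12\Gamma_J(\theta)-4\zeta' .
\]
Write $\br:=\hat\bb_{\hat D,\bp}-\bb_{\hat D,\bp}$. The vector to which Step 7 applies $\Pi_s$ is
\[
\big(\lambda_{\hat D}+\ip{\br,\bq}\big)\xs+\ip{\br,\bq}(\bv-\xs)+\sin\alpha\,\bP\br .
\]
Here $\abs{\ip{\br,\bq}}\le\zeta'$. Also $\norm{\bP\br}_{(2s)}\le\zeta'$, because $\bP$ maps a $2s$-sparse unit vector to a $3s$-sparse vector of norm at most one. If $C_0$ is so large that $\Gamma_J(\theta)\ge42\zeta'$, then \eqref{eq:trunc} gives
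\[
\dist(\bv',\xs)\le\frac{8\zeta'\alpha}{\Gamma_J(\theta)/2-5\zeta'}\le\frac\alpha2 .
\]
This proves the claim. It also shows that $\dist(\bv',\bv)\le3\alpha/2$, so the update is accepted.

\textit{All rounds.} Let $\alpha_*$ be the largest number $2^{-k}$, $k\ge2$, that is smaller than $\epsilon$. As $\epsilon\ge1/m$, the loop visits all the larger ones. After those rounds, $\dist(\bv,\xs)\le\alpha_*$ by induction. By the acceptance rule, the remaining rounds move $\bv$ a total distance of at most $2(\alpha_*+\alpha_*/2+\cdots)=4\alpha_*$. Therefore $\dist(\hat\bx,\xs)\le5\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:levels},
\begin{equation}\label{eq:zeta}
\zeta\le\eta\sqrt{\log(e/\eta)}+(\eta^2s^2L/m)^{1/4}+\sqrt{(s+J)L/m}.
\end{equation}
With suitable constants, the hypotheses imply $C_0\xi\le\kappa\le\nu$, $C_0\zeta\le\kappa\epsilon/30$ and $\epsilon/5\ge1/m$. Lemma \ref{lem:worst} gives $\Gamma_5(\theta)\ge\kappa\epsilon/30$ on $[\epsilon/5,\pi/4]$. Apply Theorem \ref{thm:link} with $\epsilon/5$ in place of $\epsilon$.
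\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:res}]
Lemma \ref{lem:res} gives $\nu\ge c_1$ and $\Gamma_J(\theta)\ge c_1\min\{1,\theta/\sigma\}$. The hypotheses allow us to assume $\xi,\zeta\le c_1/C_0$. Put $\epsilon:=C_0\sigma\zeta/c_1$. Then $\epsilon\le\sigma$ and $\epsilon\ge\sqrt{\sigma L/m}\ge1/m$, so Theorem \ref{thm:link} applies. The stated bound follows from \eqref{eq:zeta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}(a)]
We may assume $\epsilon\le\pi/4$. Take $C=2C_0$ and put $\gamma:=C\eta\sqrt{\log(e/\eta)}$, so that $\Gamma>\gamma$ on $[\epsilon,\pi/4]$. For a fixed detector, $\E[zD(t,y)]$ is continuous in $\theta$. Indeed, in the representation \eqref{eq:rotate} the variable $y$ does not depend on $\theta$, and $t$ almost surely avoids the endpoints of the strips, so dominated convergence applies. Hence the sets $\{\theta:\Gamma_J(\theta)>\gamma\}$ are open. They increase with $J$ and cover $[\epsilon,\pi/4]$, so one of them contains this interval. Fix that $J$. If $A$ is large in terms of $J,\eta,\epsilon$, then $m\ge As^2L$ implies $\xi\le2\eta\log(e/\eta)\le\nu/C_0$, $C_0\zeta\le\gamma$ and $\epsilon\ge1/m$. Theorem \ref{thm:link} finishes the proof.
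\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nong}]
Let $\bS:=\E y(\ba\ba^T-\bI)$ and $\bar\bS:=\E\bar y(\ba\ba^T-\bI)$. We use the symmetry argument of \cite[Lemma 4.2]{Tan}. By independence, both matrices vanish outside $I\times I$. After changing signs of coordinates so that $\xs\ge0$, both are invariant under permutations of $I$. Thus
\[
\bS=\mu\xs\xs^T+\beta(\bP_I-\xs\xs^T),\qquad\bar\bS=\bar\mu\xs\xs^T+\bar\beta(\bP_I-\xs\xs^T).
\]
Taking traces shows that $(s-1)\beta$ is the second covariance in the statement, so $\beta\le0$. By Cauchy--Schwarz, $\norm{\bar\bS-\bS}\le C\norm{y-\bar y}_{L^2}\le Ce^{-R/2}\le\mu/4$. Hence $\bar\mu-\max\{\bar\beta,0\}\ge\mu/2$.

Since $\bar y=\frac12\int_{-R}^R\sign(y-\tau)\,d\tau$, integrating \eqref{eq:conc2} shows that, with probability at least $1-\delta$,
\[
\abs{\ip{\hat\bS-\bar\bS,\bX}}\le CR\xi\qquad\text{for all }\bX\in\cK .
\]
The hypotheses make $R\xi/\mu$ a small multiple of $\epsilon$. The maximizer $\hat\bX$ satisfies $\frac\mu2(1-\xs^T\hat\bX\xs)\le2CR\xi$. By \eqref{eq:eig}, and because rounding to an admissible vector at most doubles the error, we may choose the sign of $\xs$ so that $\ip{\bv,\xs}\ge3/4$.

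Now $\off(\bar\bS)=(\bar\mu-\bar\beta)(\xs\xs^T-\bP_I/s)$. So $\off(\bar\bS)\bv$ vanishes outside $I$, and its entry at $j\in I$ is $d_j(\xs)_j$ with $d_j\ge\frac\mu2(\frac34-\frac1s)\ge\mu/8$. Admissibility gives $(\xs)_j(\xs-\hat\bx)_j\ge0$. Using the optimality of $\hat\bx$, we get
\[
\frac\mu{16}\norm{\xs-\hat\bx}_2^2\le\ip{\off(\bar\bS)\bv,\xs-\hat\bx}\le\ip{\off(\hat\bS-\bar\bS)\bv,\hat\bx-\xs}\le2CR\xi\norm{\xs-\hat\bx}_2 .
\]
The last step holds because every principal submatrix of $\hat\bS-\bar\bS$ of order at most $4s$ has norm at most $CR\xi$, and deleting the diagonal at most doubles the norm. Hence $\norm{\xs-\hat\bx}_2\le32CR\xi/\mu\le\epsilon$.
\end{proof}

\section{Objective functions in expectation}\label{sec:exp}

The clean expectations of the sums in Algorithm \ref{alg} are
\[
\bS_T:=\E\,T(y)(\ba\ba^T-\bI),\qquad\bb_{D,\bp}:=\E\,D(\ip{\ba,\bp},y)\,\ba .
\]
In this section $\ba$ is Gaussian. With $g'$ an independent copy of $g$, the variables in \eqref{eq:Gamma} can be written as
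\begin{equation}\label{eq:rotate}
y=f(g),\qquad t=g\cos\theta+g'\sin\theta,\qquad z=g\sin\theta-g'\cos\theta .
\end{equation}

\begin{lemma}[Expected objectives]\label{lem:exp}
We have $\bS_T=\mu_T\xs\xs^T$, where $\mu_T:=\E[T(f(g))(g^2-1)]$. Further, let $\bv\perp\be_0$ be a unit vector and let $0<\alpha\le1/4$. Define $\bp,\bq,\bP$ as in Step 5, and let $\theta$ be the angle between $\bp$ and $\xs$. Then, with $\lambda_D:=\E[zD(t,y)]\sin\alpha/\sin\theta$,
\[
\ip{\bb_{D,\bp},\bq}=\lambda_D\ip{\bv,\xs},\qquad\ip{\bb_{D,\bp},\bq}\bv+\sin\alpha\,\bP\bb_{D,\bp}=\lambda_D\xs .
\]
\end{lemma}

\begin{proof}
With $g=\ip{\ba,\xs}$ we have $\E[\ba\ba^T-\bI\mid g,y]=(g^2-1)\xs\xs^T$. This gives the first claim, which is \cite[Lemma 4.1]{Tan}.

For the second, write $\xs=\bp\cos\theta+\bu\sin\theta$ with a unit vector $\bu\perp\bp$, and take $t=\ip{\ba,\bp}$, $z=\ip{\ba,\bu}$. The component of $\ba$ orthogonal to $\bp$ and $\bu$ is centered and independent of $(t,y)$. So for every $\br\perp\bp$,
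\[
\ip{\bb_{D,\bp},\br}=\E[zD(t,y)]\ip{\bu,\br}=\frac{\lambda_D}{\sin\alpha}\ip{\xs,\br}.
\]
Both $\bq$ and the range of $\bP$ are orthogonal to $\bp$. Since $\xs\perp\be_0$, we have $\ip{\xs,\bq}=\ip{\bv,\xs}\sin\alpha$ and $\xs=\ip{\bv,\xs}\bv+\bP\xs$. The two identities follow.
\end{proof}

It remains to bound the sensitivity from below. A strip on which $D$ is constant contributes nothing to $\E[zD(t,y)]$, since $z$ is independent of $t$. For the other strips we use the next formula.

\begin{lemma}[Contribution of a strip]\label{lem:strip}
Let $\theta\in(0,\pi/4]$, $T\in\cT$ and $F(t):=\E[T(y)\mid t]$. For $-\infty\le t_1<t_2\le\infty$,
\[
\E\big[zT(y)\one\{t_1<t<t_2\}\big]=\tan\theta\left(\big[F\varphi\big]_{t_1}^{t_2}+\int_{t_1}^{t_2}uF(u)\varphi(u)\,du\right).
\]
\end{lemma}

\begin{proof}
We have $F(t)=\frac1{\sin\theta}\int\E[T(f(u))]\,\varphi\big(\frac{u-t\cos\theta}{\sin\theta}\big)du$. Differentiating under the integral gives $\E[zT(y)\mid t]=F'(t)\tan\theta$. Multiply by $\varphi(t)$ and integrate by parts.
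\end{proof}

\begin{lemma}[Sensitivity of a general link]\label{lem:worst}
If $\nu>0$, then $\Gamma_5(\theta)\ge\kappa\theta/6$ for all $\theta\in(0,\pi/4]$. If \eqref{eq:A} holds, then $\kappa\ge c\mu/\log^{3/2}(16/\mu)$.
\end{lemma}

\begin{proof}
Fix $T\in\cT$. For $r>0$ put $G(r):=\E[zT(y)(\one\{t>r\}-\one\{t<-r\})]$. This is the value of a detector with five cells, so $G(r)\le\Gamma_5(\theta)$. Lemma \ref{lem:strip} also gives $G(r)\le4\varphi(r)\tan\theta$. By \eqref{eq:rotate},
\[
\int_0^\infty G(r)\,dr=\E[ztT(y)]=\mu_T\sin\theta\cos\theta .
\]
Split the integral at $R$, take the supremum over $T$, and use $\cos^2\theta\ge1/2$. We obtain
\[
\tfrac12\nu\tan\theta\le R\,\Gamma_5(\theta)+2e^{-R^2/2}\tan\theta .
\]
The choice $R=\sqrt{2\log(8/\nu)}$ gives $\Gamma_5(\theta)\ge\nu\theta/(4R)\ge\kappa\theta/6$.

Under \eqref{eq:A}, we have $\mu\le2$ and $\mu=\int_\R\E[\one\{f(g)>\tau\}(g^2-1)]\,d\tau$. The integrand is at most $\nu/2$. Since $g^2-1$ is centered, Cauchy--Schwarz also bounds it by $(2\P\{\abs{f(g)}\ge\abs\tau\})^{1/2}\le2e^{-\abs\tau/2}$. Thus $\mu\le\nu R+8e^{-R/2}$ for all $R>0$. Taking $R=2\log(16/\mu)$ gives $\nu\ge\mu/(4\log(16/\mu))$. The bound on $\kappa$ follows, as $\kappa$ increases with $\nu$.
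\end{proof}

\begin{lemma}[Sensitivity of a link of high resolution]\label{lem:res}
There are absolute constants $\sigma_0,c_1\in(0,1)$ such that if $f$ has resolution $\sigma\le\sigma_0$ and $J\ge1/\sigma$, then $\nu\ge c_1$ and $\Gamma_J(\theta)\ge c_1\min\{1,\theta/\sigma\}$ for all $\theta\in(0,\pi/4]$.
\end{lemma}

\begin{proof}
By definition, $\sign(\abs u-\tau)\,\E T_\tau(f(u))\ge1/2$ when $\abs{\abs u-\tau}>\sigma$. Taking $\tau=1$ gives $\nu\ge\frac12\E\abs{g^2-1}-C\sigma\ge c$, for a small enough $\sigma_0\le1/100$. If $\theta>\sigma_0$, the bound on $\Gamma_J$ now follows from Lemma \ref{lem:worst}.

Otherwise $\Delta:=\max\{\sigma,\theta\}\le1/100$. Place $N:=\lfloor1/(10\Delta)\rfloor$ consecutive intervals of length $10\Delta$ in $[1,2]$. On the strip with midpoint $\tau$ let $D(t,y)=T_\tau(y)$, and outside these strips let $D=1$. This detector has $2N+2\le J$ cells.

If $t\in[1,2]$ and $\abs z\le2$, then $t\cos\theta+z\sin\theta$ is positive and within $3\Delta$ of $t$. As $\P\{\abs z\le2\}\ge0.95$, the function $F$ associated with $T_\tau$ satisfies $F(\tau+5\Delta)\ge0.4$ and $F(\tau-5\Delta)\le-0.4$. By Lemma \ref{lem:strip}, each strip contributes at least $(0.8\varphi(2)-3\Delta)\tan\theta\ge\theta/100$. The total is at least $c\theta/\Delta=c\min\{1,\theta/\sigma\}$.
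\end{proof}

This bound is sharp for $f(u)=\abs u+\sigma\omega$. Here $u\mapsto\E D(t,f(u))$ is $(1/\sigma)$-Lipschitz for each fixed $t$, so Gaussian integration by parts in $z$ gives $\Gamma(\theta)\le\theta/\sigma$. The floor of this link is therefore $\epsilon_f(\gamma)\asymp\sigma\gamma$ for small $\sigma$ and $\gamma$.

\section{Concentration of objective functions}\label{sec:conc}

In this section $\ba$ has $n$ or $n+1$ independent, centered coordinates of variance one, with $\psi_2$ norms bounded by an absolute constant. The measurement $y$ may depend on $\ba$ in any way.

\begin{proposition}[Concentration of the weighted sums]\label{prop:conc}
Suppose $m\ge\max\{s^2,s+J\}L$. With probability at least $1-\delta$, the following bounds hold for every corruption allowed by Assumption \ref{ass:corrupt}, with the weights of Step 2:
\begin{align}
\abs{\ip{\hat\bS_T-\bS_T,\bX}}&\le C\xi&&\text{for all }T\in\cT,\ \bX\in\cK,\label{eq:conc2}\\
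\abs{\ip{\hat\bb_{D,\bp}-\bb_{D,\bp},\bu}}&\le C\zeta&&\text{for all }D\in\cD_J\text{ and all $4s$-sparse unit }\bp,\bu.\label{eq:conc1}
\end{align}
\end{proposition}

\begin{proof}
We work on the event of Lemma \ref{lem:clean} below. Let $B$ be the set of corrupted indices, and put $r_i:=1/m-w_i\one\{i\notin B\}$. Then $r_i\in[0,1/m]$, $\sum_ir_i\le2\eta$ and $\sum_{i\in B}w_i\le\eta$. For any function $G$,
\begin{equation}\label{eq:split}
\sum_iw_iG(\ba_i,y_i)=\frac1m\sum_iG(\ba_i^\circ,y_i^\circ)-\sum_ir_iG(\ba_i^\circ,y_i^\circ)+\sum_{i\in B}w_iG(\ba_i,y_i).
\end{equation}

First take $G=\ba^T\bX\ba$ with $\bX\in\cK$. By statement 1 of the lemma with $T\equiv1$, and since $\norm\bX_1\le4s$, the clean average is within $C\xi$ of $1$. The weights $\one\{i\notin B\}/m$ are feasible in Step 2, and their objective value is at most $1+C\xi$ because $G\ge0$. So the left side of \eqref{eq:split} is at most $1+C\xi$. Statement 2 bounds the middle sum. Solving for the last sum, we conclude that
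\begin{equation}\label{eq:energy}
\sum_ir_i(\ba_i^\circ)^T\bX\ba_i^\circ+\sum_{i\in B}w_i\ba_i^T\bX\ba_i\le C\xi\qquad\text{for all }\bX\in\cK .
\end{equation}

Next take $G=T(y)(\ba^T\bX\ba-1)$. By \eqref{eq:energy}, the last two sums in \eqref{eq:split} contribute at most $C\xi+3\eta$ in absolute value. Together with statement 1, this proves \eqref{eq:conc2}.

Finally take $G=D(\ip{\ba,\bp},y)\ip{\ba,\bu}$. Since $\bu\bu^T\in\cK$, Cauchy--Schwarz and \eqref{eq:energy} bound the last two sums by $(3\eta\cdot C\xi)^{1/2}$. Together with statement 3, this proves \eqref{eq:conc1}.
\end{proof}

\begin{lemma}\label{lem:clean}
Suppose $m\ge\max\{s^2,s+J\}L$. With probability at least $1-\delta$, the clean sample has all three of the following properties.
\begin{enumerate}
\item For all $T\in\cT$, \ $\norm[\big]{\frac1m\sum_iT(y_i^\circ)(\ba_i^\circ(\ba_i^\circ)^T-\bI)-\bS_T}_\infty\le C\sqrt{L/m}$.
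\item For all $\bX\in\cK$ and all $r_i\in[0,1/m]$ with $\sum_ir_i\le2\eta$, \ $\sum_ir_i(\ba_i^\circ)^T\bX\ba_i^\circ\le C\xi$.
\item For all $D\in\cD_J$ and all $4s$-sparse unit $\bp,\bu$,
\[
\abs[\Big]{\frac1m\sum_iD(\ip{\ba_i^\circ,\bp},y_i^\circ)\ip{\ba_i^\circ,\bu}-\ip{\bb_{D,\bp},\bu}}\le C\sqrt{(s+J)L/m}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each statement fails with probability at most $\delta/3$, and we drop the superscript $\circ$.

1. Each $T$ has the form $\pm(2\cdot\one_H-1)$, where $H$ is an upper half-line, possibly $\emptyset$ or $\R$. So it suffices to control the empirical mean of $\one_H(y)V$, where $V$ is the positive or negative part of an entry of $\ba\ba^T-\bI$. Note that $\norm V_{\psi_1}\le C$. Let $\mathcal H$ consist of $\emptyset$, $\R$, and the open and closed upper half-lines starting at the quantiles of $y$ of orders $1/m,\dots,(m-1)/m$. By Bernstein's inequality and a union bound, the deviation is at most $C\sqrt{L/m}$ for all $V$ and all $H\in\mathcal H$. Any other $H$ satisfies $H_-\subset H\subset H_+$ for some $H_\pm\in\mathcal H$ with $\P\{y\in H_+\setminus H_-\}\le1/m$. The expectations for $H_+$ and $H_-$ differ by at most $C/\sqrt m$, by Cauchy--Schwarz. Since $V\ge0$, the bound extends to $H$.

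2. We may assume $\eta>0$. Put $k:=\lceil2\eta m\rceil$. The summands are nonnegative, so the sum is at most $\frac1m\max_{\abs S=k}\sum_{i\in S}\ba_i^T\bX\ba_i$. By Proposition \ref{prop:net}, $\cK\subset4\conv\mathcal N$ for a set $\mathcal N$ of matrices of Frobenius norm at most one, with $\log\abs{\mathcal N}\le Cs^2L$. For fixed $S$ and $\bM\in\mathcal N$, the Hanson--Wright inequality gives
\[
\abs[\Big]{\sum_{i\in S}\ip{\ba_i\ba_i^T-\bI,\bM}}\le C(\sqrt{ku}+u)
\]
with probability at least $1-2e^{-u}$. Take $u=C(k\log(em/k)+s^2L)$ and a union bound over $S$ and $\bM$. Then $\sum_{i\in S}\ba_i^T\bX\ba_i\le Cu$ for all $S$ and all $\bX\in\cK$. Finally $u/m\le C(\eta\log(e/\eta)+s^2L/m)\le C\xi$.

3. Fix the sample, and count the sign vectors $(D(\ip{\ba_i,\bp},y_i))_{i\le m}$. There are at most $(n+1)^{4s}$ supports for $\bp$. For each support, Proposition \ref{prop:signs}, applied to the forms $\bp\mapsto\ip{\ba_i-\ba_j,\bp}$, leaves at most $(2m^2+1)^{4s}$ orderings of the numbers $\ip{\ba_i,\bp}$, ties included. Given the ordering, the points in a cell and the value there are determined by four ranks and a sign. This leaves at most $(2(m+1)^4)^J$ choices. In total there are at most $e^d$ sign vectors, where $d:=C(s+J)L$.

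Fix $\bu$, and let $Z$ be the supremum of the deviation over $D$ and $\bp$. By symmetrization, and by Khintchine's inequality conditionally on the sample,
\[
\norm Z_{L^d}\le\frac{2e\sqrt d}m\norm[\Big]{\Big(\sum_i\ip{\ba_i,\bu}^2\Big)^{1/2}}_{L^d}\le\frac{C\sqrt{d(m+d)}}m\le C\sqrt{d/m}.
\]
The middle step uses Bernstein's inequality. By Markov's inequality, $Z\le eC\sqrt{d/m}$ with probability at least $1-e^{-d}$. Take a union bound over the set of at most $(5(n+1))^{4s}$ vectors $\bu$ given by Proposition \ref{prop:net}. By linearity in $\bu$, the bound extends to all $4s$-sparse unit vectors at the cost of a factor $2$.
\end{proof}

\section{Conclusion and discussion}

We have shown that sparse phase retrieval with an unknown link remains tractable when a constant fraction of the sampling vectors and measurements is adversarial. The sample size stays quadratic in $s$, and the limiting error is described by the single function $\Gamma$.

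The two parts of Theorem \ref{thm:floor} differ by a factor of order $\sqrt{\log(1/\eta)}$ in the argument of $\epsilon_f$, and we have not closed this gap. The answer may depend on the link. Such a factor is necessary for SQ estimation of a Gaussian mean \cite{DKS17}, but it can be removed for halfspaces \cite{DKS18}. Our lower bounds apply only to SQ algorithms. For robust sparse mean estimation and linear regression, Brennan and Bresler \cite{BB} derived the tradeoff in Proposition \ref{prop:cost} from variants of the planted clique conjecture, and a similar reduction for MPR would be valuable.

The tilting step relies on rotation invariance. For this reason Theorem \ref{thm:nong} remains restricted to admissible signals, and does not adapt to the link. We do not know what replaces $\Gamma$ for non-Gaussian sampling vectors.

\appendix

\section{Standard results on concentration and covering}\label{app:tools}

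The following facts were used in Section \ref{sec:conc}. For the first, and for symmetrization and Khintchine's inequality, see \cite{Ver}.

\begin{proposition}[Bernstein and Hanson--Wright inequalities]
Let $u>0$. If $Y_1,\dots,Y_m$ are independent and centered with $\norm{Y_i}_{\psi_1}\le K$, then $\abs{\sum_iY_i}\le CK(\sqrt{mu}+u)$ with probability at least $1-2e^{-u}$. If $\ba$ has independent centered coordinates with $\psi_2$ norms at most $K$, and $\bM$ is a fixed matrix, then $\abs{\ba^T\bM\ba-\E\ba^T\bM\ba}\le CK^2(\sqrt u\norm\bM_F+u\norm\bM)$ with probability at least $1-2e^{-u}$.
\end{proposition}

\begin{proposition}[Nets for sparse vectors]\label{prop:net}
For all integers $k,N\ge1$, the unit ball of $\R^N$ has a subset $\mathcal N$ of size at most $(5N)^k$ with two properties. Every $k$-sparse vector of the ball lies in $2\conv\mathcal N$. Every vector of the ball with $\ell_1$ norm at most $\sqrt k$ lies in $4\conv\mathcal N$.
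\end{proposition}

\begin{proof}
Take a $1/2$-net of the unit ball on each support. This gives the first property, and the second then follows from \cite[Lemma 3.1]{PV13}.
\end{proof}

\begin{proposition}[Sign vectors]\label{prop:signs}
A family of $N$ linear forms on $\R^k$ realizes at most $(2N+1)^k$ sign vectors in $\{-,0,+\}^N$.
\end{proposition}

\begin{proof}
A new form splits a face into at most three, and can do so only if the face meets its kernel. So the maximal count satisfies $p(N,k)\le p(N-1,k)+2p(N-1,k-1)$, with $p(0,k)=p(N,0)=1$. The bound follows by induction.
\end{proof}

\section{Lower bounds for statistical query algorithms}\label{app:sq}

Here we prove Theorem \ref{thm:floor}(b) and Proposition \ref{prop:cost}. The signal will be a small rotation of $\be_1$ toward a hidden sparse direction, and the adversary will erase the low moments in that direction. Let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials for the standard Gaussian measure.

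The first lemma is a version of the argument in \cite{FGRVX,DKS17}. An arbitrary link can produce singular distributions. As in \cite{DKRS}, we deal with this by drawing the hidden direction from a continuous distribution.

\begin{lemma}[Hidden sparse directions]\label{lem:sq}
Let $k\ge1$ be an integer, let $s$ be large in terms of $k$, and let $n\ge s^3$. Let $t,z$ be independent standard Gaussians, and let $y=f(t\cos\vartheta+z\sin\vartheta)$ with $\vartheta\in(0,\pi/2]$. Let $z'$ be a random variable with $\P\{z'\ne z\}\le\eta$, whose law has a square integrable density with respect to the standard Gaussian measure. Put $M_j':=\E[H_j(z')\mid t,y]$ and $\Lambda_j:=\E(M_j')^2$. Suppose that, for some $A>0$,
\[
\Lambda_j\le A\Big(1+\frac{s^j}{j!}\Big)\quad\text{for all }j\ge1,\qquad\tau^2\ge An^{-k}+\sum_{j\ge1}\Lambda_j\Big(\frac{80k}s\Big)^j .
\]
Then no SQ algorithm making $n^k$ queries of tolerance $\tau$ reaches accuracy $\frac12\sin\vartheta$.
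\end{lemma}

\begin{proof}
For a unit vector $\bu\perp\be_1$, put $\bx_\bu:=\be_1\cos\vartheta+\bu\sin\vartheta$. Let $P_\bu$ be the law of $(t\be_1+z'\bu+\ba^\perp,y)$, where $\ba^\perp$ is an independent standard Gaussian vector in $\{\be_1,\bu\}^\perp$. This law is within total variation distance $\eta$ of the model with signal $\bx_\bu$. Replacing $z'$ by an independent standard Gaussian gives a law $Q$ that does not depend on $\bu$.

\textit{The random direction.} Form $\lfloor(n-1)/4\rfloor$ disjoint blocks of four coordinates in $\{2,\dots,n\}$. Choose $\ell:=\lfloor(s-1)/4\rfloor\ge s/5$ of them uniformly. On each chosen block, let $\bu$ be $\ell^{-1/2}$ times an independent uniform unit vector. Then $\bx_\bu$ is $s$-sparse. For two independent copies $\bu,\bu'$, let $N$ be the number of common blocks, and put $\rho:=\abs{\ip{\bu,\bu'}}$. Then
\begin{equation}\label{eq:overlap}
\rho\le\frac N\ell\le\frac{5N}s,\qquad\P\{N\ge j\}\le\Big(\frac{8\ell^2}n\Big)^j\le n^{-j/3},\qquad\E\Big[\frac1{1-\rho}\,\Big|\,N\Big]\le Cs .
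\end{equation}
The last bound is clear when $N<\ell$. When $N=\ell$, we have $1-\rho\ge(1-\abs r)/\ell$, where $r$ is the inner product of two uniform unit vectors in $\R^4$. Its density is proportional to $\sqrt{1-r^2}$, so $\E(1-\abs r)^{-1}$ is finite.

\textit{Mixtures are close to $Q$.} Let $\mathcal S$ be a set of directions of probability at least $n^{-k}/8$, and let $P_{\mathcal S}:=\E[P_\bu\mid\bu\in\mathcal S]$. Put $\chi(\rho):=\sum_{j\ge1}\Lambda_j\rho^j$. We claim that
\begin{equation}\label{eq:mix}
\sup_{\abs G\le1}\abs{\E_{P_{\mathcal S}}G-\E_QG}^2\le\E[\chi(\rho)\mid\bu,\bu'\in\mathcal S].
\end{equation}
Fix $r\in(0,1)$, and replace $z'$ by $rz'+\sqrt{1-r^2}\,z''$ with an independent standard Gaussian $z''$. By Mehler's formula, $P_\bu$ then has $Q$-density $\sum_{j\ge0}r^jM_j'H_j(\ip{\ba,\bu})$. Termwise integration is justified because $\sup_j\E\abs{H_j(z')}<\infty$, and the series converges in $L^2(Q)$ by the bound on $\Lambda_j$. The densities for $\bu$ and $\bu'$ have inner product $1+\sum_{j\ge1}r^{2j}\Lambda_j\ip{\bu,\bu'}^j\le1+\chi(\rho)$. Cauchy--Schwarz now gives \eqref{eq:mix} for the smoothed mixture. As $r\to1$ this mixture converges weakly to $P_{\mathcal S}$. Total variation distance is weakly lower semicontinuous, so the claim follows.

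We have $\chi(\rho)\le A((1-\rho)^{-1}+e^{5N})$. Splitting according to whether $N\le16k$, and using \eqref{eq:overlap}, we bound the right side of \eqref{eq:mix} by
\[
\chi(80k/s)+64n^{2k}A\sum_{j>16k}(Cs+e^{5j})n^{-j/3}\le\chi(80k/s)+An^{-k}\le\tau^2 .
\]
Here we used that the sum over $j$ is at most $n^{-4k}$ when $n\ge s^3$ is large.

\textit{Conclusion.} Fix a query $G$. By the preceding bound, each of the two sets $\{\bu:\pm(\E_{P_\bu}G-\E_QG)>\tau\}$ has probability less than $n^{-k}/8$. Fix the random choices of the algorithm, and answer every query $G$ by $\E_QG$. The resulting queries and output $\hat\bx$ do not depend on $\bu$. With probability at least $3/4$ over $\bu$, all these answers are valid for $P_\bu$.

If $N=0$, then $\dist(\bx_\bu,\bx_{\bu'})=\sqrt2\sin\vartheta$, so $\hat\bx$ cannot be within $\frac12\sin\vartheta$ of both signals. Hence it is that close to $\bx_\bu$ with probability at most $\P\{N\ge1\}^{1/2}\le n^{-1/6}$. Against the oracle that returns $\E_QG$ whenever this is valid, the average success probability is thus at most $1/4+n^{-1/6}<1/2$.
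\end{proof}

The sensitivity involves only a first conditional moment. The next lemma shows that it controls all the higher ones at a slightly larger angle, which is why higher moments cannot break the floor.

\begin{lemma}[Higher moments]\label{lem:higher}
Let $\theta\in(0,\pi/4]$ and $\eta\in(0,1/2]$ satisfy $\theta\sqrt{\log(1/\eta)}\le1$. Define $\vartheta\in(0,\pi/2]$ by $\sin\vartheta=\sqrt2\sin\theta$. Let $y=f(t\cos\vartheta+z\sin\vartheta)$ and $M_j:=\E[H_j(z)\mid t,y]$. Then for each $j\ge1$,
\[
\E\abs{M_j}\le C_j\big(\Gamma(\theta)+\eta^2\big).
\]
\end{lemma}

\begin{proof}
Write $z=(z_1+z_2)/\sqrt2$, where $t,z_1,z_2$ are independent standard Gaussians. The variable $t_1:=(t\cos\vartheta+z_1\sin\theta)/\cos\theta$ is standard Gaussian, and
\[
y=f(t_1\cos\theta+z_2\sin\theta).
\]
So $M:=\E[z_2\mid t_1,y]$ satisfies $\E\abs M=\Gamma(\theta)$ and $\E M^2\le1$. The component of $(t,z_1)$ orthogonal to $t_1$ is independent of $(t_1,z_2,y)$. Therefore $\E[z_2\mid t,z_1,y]=M$, and $z_1-t_1\tan\theta$ is a Gaussian of variance at most one that is independent of $(t_1,y)$.

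The addition formula for Hermite polynomials gives $\E[H_{j-1}(z_1)z_2\mid z]=\sqrt j\,2^{-j/2}H_j(z)$. Since $z_1-z_2$ is independent of $(t,z,y)$, it follows that
\[
\sqrt j\,2^{-j/2}M_j=\E[H_{j-1}(z_1)z_2\mid t,y]=\E[H_{j-1}(z_1)M\mid t,y].
\]
Consequently,
\[
\E\abs{M_j}\le C_j\E\abs{H_{j-1}(z_1)M}\le C_j\E\big[(1+\theta\abs{t_1})^{j-1}\abs M\big].
\]
On the event $\abs{t_1}\le4\sqrt{\log(1/\eta)}$, the factor $1+\theta\abs{t_1}$ is at most $5$. The complement has probability at most $2\eta^8$, and contributes at most $C_j\eta^2$ by H\"older's inequality with exponents $4,2,4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}(b)]
By the definition of the floor, some $\theta\in[2\epsilon,\pi/4]$ has $\Gamma(\theta)\le c_k\eta$. Lemma \ref{lem:worst} gives $\theta\le6c_k\eta/\kappa\le1/\log(e/\eta)$ if $c_k$ is small. So Lemma \ref{lem:higher} applies, and we adopt its notation.

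The polynomials $H_0,\dots,H_{2k}$ are linearly independent on $[-1,1]$. Hence there are bounded functions $p_1,\dots,p_{2k}$, supported on this interval, with $\E[p_i(g)H_j(g)]=\one\{i=j\}$ for $0\le j\le2k$. Let $B_k$ bound their absolute values, and put
\[
W:=\min\Big\{1,\ B_k\sum_{j=1}^{2k}\abs{M_j}\Big\}.
\]
Given $(t,y)$, and independently of $z$, keep $z'=z$ with probability $1-W$. Otherwise draw $z'$ from the density
\[
\varphi(u)\Big(1-\frac{1-W}W\sum_{j=1}^{2k}M_jp_j(u)\Big),
\]
which integrates to one and lies between $0$ and $2\varphi$. By construction, $\E[H_j(z')\mid t,y]=0$ for $1\le j\le2k$. By Lemma \ref{lem:higher},
\[
\P\{z'\ne z\}\le\E W\le C_k(c_k\eta+\eta^2)\le\eta,
\]
once $c_k$ is small, since $\eta\le c_k$. The density of $z'$ is at most $3\varphi$, so $\Lambda_j\le\E H_j(z')^2\le3$ for every $j$. For large $s$,
\[
3n^{-k}+3\sum_{j>2k}(80k/s)^j\le s^{-2k}.
\]
Lemma \ref{lem:sq}, with $A=3$ and $\tau=s^{-k}$, rules out accuracy $\frac12\sin\vartheta\ge\theta/2\ge\epsilon$.
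\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
Put $\lambda:=\sqrt e\,\mu\le1/2$, and let $f(u)\in\{\pm1\}$ have mean $-\lambda\cos u$. Then $\nu=\Cov(f(g),g^2)=\mu$. Choose $\vartheta$ with $\sin\vartheta=2\epsilon$, and let $y=f(t\cos\vartheta+z\sin\vartheta)$. Given $(t,y)$, the density of $z$ at $u$ is proportional to $\varphi(u)(1-\lambda y\cos(t\cos\vartheta+u\sin\vartheta))$, and the normalizing integral is at least $1/2$. Gaussian integration by parts shows that $M_j:=\E[H_j(z)\mid t,y]$ satisfies
\[
\abs{M_j}\le2\lambda(2\epsilon)^j/\sqrt{j!},\qquad j\ge1 .
\]

With probability $1-\eta$ keep $z'=z$. Otherwise draw $z'$ from the Gaussian law with variance one and mean $-(1-\eta)M_1/\eta$. Then $\Lambda_1=0$. The new mean is at most $b:=4\lambda\epsilon/\eta$ in absolute value, so the density condition of Lemma \ref{lem:sq} holds. The hypotheses give $1\le b^2\le s$. Since $\E H_j(g+u)=u^j/\sqrt{j!}$ and $2\lambda(2\epsilon)^j\le\eta b^j$, we obtain $\Lambda_j\le4\eta^2b^{2j}/j!$. Thus we may take $A=4\eta^2$, and
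\[
An^{-k}+\sum_{j\ge2}\Lambda_j\Big(\frac{80k}s\Big)^j\le\frac{C_k\eta^2b^4}{s^2}\le\frac{C_k'\,\mu^4\epsilon^4}{\eta^2s^2}.
\]
By Lemma \ref{lem:sq}, an algorithm that reaches accuracy $\epsilon$ must have $\tau^2$ smaller than the right side.
\end{proof}

\end{document}
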